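\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\Var{\operatorname{Var}}
\newcommand\given{\,\vert\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Asymptotic Normality for the Distance to Fr\'echet Means of Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F_n$ be the distance from the Erd\H{o}s--R\'enyi graph $G_{n,p}$ to any one of its Fr\'echet means,
in the Frobenius metric on graph Laplacians.
A theorem of Feng, Tang and Hu states that $F_n^2$ is asymptotically normal whenever $n^2p(1-p)\to\infty$.
Their proof uses dependency graphs in the sparse regimes and Stein's method in the dense regime.
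We give one short argument for the whole range.
When the edges are revealed one at a time, the centered value of $F_n^2$ becomes a sum of explicit martingale differences.
Both hypotheses of the martingale central limit theorem then reduce to the fourth central moment of a binomial variable.
The proof covers every Fr\'echet mean, regular or not,
and recovers their limiting variances for both $F_n^2$ and $F_n$.

\bigskip
\noindent{\it Keywords:} Erd\H{o}s--R\'enyi random graph; Fr\'echet mean; graph Laplacian; martingale central limit theorem

\noindent{\it AMS 2020 Subject Classification}: Primary 05C80, 60F05; secondary 60G42
\end{abstract}

\section{Introduction}

A \emph{Fr\'echet mean} of a random element $X$ of a metric space $(\mathcal X,d)$ is a point at which
the \emph{Fr\'echet function} $x\mapsto\E[d^2(x,X)]$ is smallest \cite{Frechet}.
For a random graph it provides an average that is itself a graph.
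This average need not be unique, and it depends strongly on the metric.

Meyer \cite{Meyer} studied Fr\'echet means of random graphs with independent edges under the Hamming distance.
Feng, Tang and Hu \cite{FTH} took instead the Frobenius distance between Laplacian matrices,
and found that the Fr\'echet means of the Erd\H{o}s--R\'enyi graph $G_{n,p}$ are then nearly regular.
Their main result \cite[Theorem 2]{FTH} concerns the distance $F_n$ from $G_{n,p}$ to such a mean.
It states that $F_n^2$ is asymptotically normal if $n^2p(1-p)\to\infty$, on a scale determined by $np(1-p)$.

The proof in \cite{FTH} has two parts.
For bounded $np(1-p)$ it uses a central limit theorem for dependency graphs \cite[Theorem 6.33]{JLR}.
For $np(1-p)\to\infty$ it uses a Berry--Esseen bound of Shao and Zhang \cite{SZ},
whose error terms are estimated by a case analysis of covariances.
More recently, van Belle and Klimovsky \cite[Section 4]{BK} met the quadratic form that dominates this second regime
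in their work on meeting times.
They prove its asymptotic normality for $np\to\infty$ and $\limsup p<1$ by de Jong's fourth moment theorem \cite{deJong},
using the spectrum of the line graph of $K_n$ and a count of five types of multigraphs.

In this paper we prove the theorem of Feng, Tang and Hu by a single argument for all regimes.
We list the possible edges in any order and write
\[
F_n^2-\E[F_n^2]=\sum_s \xi_sH_s .
\]
Here $\xi_s$ is the centered indicator of the $s$-th edge, and $H_s$ is a bounded constant plus twice a centered binomial variable
determined by the earlier edges.
The Lyapunov sum of this martingale is controlled by $\sum_s\E[H_s^4]$.
The same quantity controls the fluctuation of the conditional variance, by the Cauchy--Schwarz inequality,
because each edge affects fewer than $2n$ of the $H_s$.
This observation removes the need to classify overlapping configurations of edges.
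The only normal limit theorem that we quote is the textbook one for martingales, and no result of \cite{FTH} is assumed.
The computations in \cite{FTH} are written out for the case that $np$ is not an integer and $n\lfloor np\rfloor$ is even;
ours need no such restriction.

The tools are not new.
Martingales are a standard route to limit theorems for quadratic forms \cite{Hall,deJong} and linear-quadratic forms \cite{KP}.
Expansions in centered edge indicators were developed systematically by Janson \cite{Janson}.
Ouadah, Robin and Latouche \cite{ORL} use such an expansion for sums of squared degree deviations,
and they credit Bloznelis with the asymptotic normality of the degree variance of $G_{n,p}$.
Our Cauchy--Schwarz step is a case of the variance drop lemma of Madiman and Barron \cite[Lemma 2]{MB},
whose idea goes back to Hoeffding \cite{Hoeffding}.
Our contribution is to combine these tools into a short proof.

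We fix some notation. Always $n\ge3$, and $p\in(0,1)$ may depend on $n$.
With $\{x\}=x-\lfloor x\rfloor$, put
\[
v=p(1-p),\qquad m=\lfloor np\rfloor,\qquad \theta=\{np\},\qquad N=\binom n2,\qquad [n]=\{1,\dots,n\}.
\]
For matrices, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|_{\rm F}^2=\langle A,A\rangle$.
The symbols $O$, $\Theta$ and $\sim$ have their usual meanings.
The arrows $\xrightarrow{D}$ and $\xrightarrow{P}$ indicate limits in distribution and in probability as $n\to\infty$.

Section \ref{sec:mean} proves the facts about the degrees of a Fr\'echet mean that we need.
Section \ref{sec:moments} derives the martingale representation and the first two moments of $F_n^2$.
Section \ref{sec:clt} states and proves the limit theorems for $F_n^2$ and $F_n$.

\section{Degrees of the Fr\'echet means}\label{sec:mean}

The Laplacian $L(G)$ of a simple graph $G$ on $[n]$ is its diagonal degree matrix minus its adjacency matrix.
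The Frobenius distance and the Fr\'echet function of $G_{n,p}$ are
\[
d_{\rm F}(G,G')=\|L(G)-L(G')\|_{\rm F},\qquad f(G)=\E\big[d_{\rm F}^2(G_{n,p},G)\big].
\]
A Fr\'echet mean is a minimizer of $f$ among the simple graphs on $[n]$.

As observed in \cite{FTH}, complementation is an isometry, since $L(\overline G)=L(K_n)-L(G)$.
It carries $G_{n,p}$ and its Fr\'echet means to $G_{n,1-p}$ and its Fr\'echet means, and it leaves $v$ unchanged.
Applying it for each $n$ with $p>\frac12$, we may and do assume in all proofs that $p\le\frac12$, so that $v\le p\le2v$.

The Fr\'echet means are listed exactly in \cite[Theorem 1]{FTH}.
We need less, and we prove it from the same reduction to vertex degrees.

\begin{proposition}\label{prop:degrees}
Let $R$ be a Fr\'echet mean of $G_{n,p}$, with degrees $m+k_1,\dots,m+k_n$.
\begin{itemize}
\item[(i)] Every $k_i$ lies in $\{-1,0,1\}$.
\item[(ii)] If $\theta>0$, at most $1/(1-\theta)$ of the $k_i$ are nonzero. In particular, $R$ has no edges if $np<\frac12$.
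\item[(iii)] $f(R)=(3n-2)nv-n\theta(1-\theta)+\delta$ for some $\delta\in[0,2\theta]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $G$ be any graph, with degrees $D_i=m+k_i$.
The $i$-th diagonal entry contributes $(n-1)v+(D_i-(n-1)p)^2$ to $f(G)$.
The rest of the $i$-th row contributes $D_i(1-p)+(n-1-D_i)p$.
These add up to $(3n-2)v+(D_i-np)(D_i-np+1)$. As $D_i-np=k_i-\theta$, we get
\begin{equation}\label{eq:f}
f(G)=(3n-2)nv-n\theta(1-\theta)+\sum_{i=1}^n\phi(k_i),\qquad \phi(k)=k(k+1-2\theta).
\end{equation}
Here $\phi(0)=0$, $\phi(-1)=2\theta$, $\phi(1)=2(1-\theta)$, and $\phi(k)\ge|k|(|k|-1)\ge2$ for $|k|\ge2$.

Some graph has all degrees equal to $m$, except for at most one degree $m-1$.
Indeed, place $1,\dots,n$ on a cycle and join the vertices at cyclic distance at most $\lfloor m/2\rfloor$.
If $m$ is odd, add the matching $\{i,i+\lfloor n/2\rfloor\}$, $1\le i\le\lfloor n/2\rfloor$;
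these edges are new because $m\le n-1$.
Comparing $R$ with this graph in \eqref{eq:f}, we see that the degrees of $R$ satisfy
\[
0\le\sum_{i=1}^n\phi(k_i)\le2\theta<2 .
\]
This gives (i) and (iii).
Each nonzero $k_i$ contributes at least $2\theta(1-\theta)$ to the sum, which gives the count in (ii).
If $np<\frac12$, then $m=0$ and $0<\theta<\frac12$, so fewer than two vertices have positive degree and $R$ has no edges.
\end{proof}

\section{Mean and variance of the squared distance}\label{sec:moments}

For each $n$ choose any Fr\'echet mean $R$, with degrees $D_i=m+k_i$, and set
\[
F_n=d_{\rm F}(G_{n,p},R),\qquad \mu_n=\E[F_n^2],\qquad \sigma_n^2=\Var(F_n^2).
\]
List the pairs of vertices as $e_1,\dots,e_N$ in any order.
Let $I_s$ and $r_s$ be the indicators that $e_s$ is an edge of $G_{n,p}$ and of $R$, respectively.
The variables $\xi_s=I_s-p$ are independent and centered, with $\E[\xi_s^4]\le\E[\xi_s^2]=v$.
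Define
\[
\Gamma_s=\{t\in[N]:|e_s\cap e_t|=1\}.
\]
Then $|\Gamma_s|=2(n-2)$, and $t\in\Gamma_s$ if and only if $s\in\Gamma_t$.

\begin{proposition}\label{prop:rep}
We have
\begin{equation}\label{eq:rep}
F_n^2-\mu_n=\sum_{s=1}^N\xi_sH_s,\qquad H_s=a_s+2\sum_{t\in\Gamma_s,\ t<s}\xi_t,
\end{equation}
where, for $e_s=\{i,j\}$,
\begin{equation}\label{eq:a}
a_s=4(1+\theta-2p-r_s)-2(k_i+k_j),\qquad |a_s|\le12 .
\end{equation}
Moreover, $\mu_n\ge4Nv$ and
\begin{equation}\label{eq:var}
\sigma_n^2=v\sum_{s=1}^Na_s^2+2n(n-1)(n-2)v^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $L_s$ be the Laplacian of the graph whose only edge is $e_s$, and let $M=\E[L(G_{n,p})]-L(R)$.
Then $L(G_{n,p})-L(R)=M+\sum_s\xi_sL_s$.
The product $\langle L_s,L_t\rangle$ equals $4$ if $t=s$, equals $1$ if $t\in\Gamma_s$, and vanishes otherwise. Hence
\[
F_n^2=\|M\|_{\rm F}^2+2\sum_s\langle M,L_s\rangle\xi_s+4\sum_s\xi_s^2+2\sum_s\sum_{t\in\Gamma_s,\ t<s}\xi_s\xi_t .
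\]
Substituting $\xi_s^2=v+(1-2p)\xi_s$ gives $\mu_n=\|M\|_{\rm F}^2+4Nv$,
and gives \eqref{eq:rep} with $a_s=2\langle M,L_s\rangle+4(1-2p)$.
Since $M_{ii}=(n-1)p-D_i$ and $M_{ij}=r_s-p$,
\[
\langle M,L_s\rangle=M_{ii}+M_{jj}-2M_{ij}=2\theta-k_i-k_j-2r_s .
\]
Together with Proposition \ref{prop:degrees}(i), this proves \eqref{eq:a}.
Finally, the $N$ variables $\xi_s$ and the $N(n-2)$ products $\xi_s\xi_t$ in \eqref{eq:rep} are pairwise orthogonal,
which proves \eqref{eq:var}.
\end{proof}

Asymptotic normality will require only the order of the variance.
The two sharper estimates below serve to identify the constants.

\begin{proposition}\label{prop:var}
Uniformly in $n$, $p$ and $R$,
\begin{equation}\label{eq:order}
\sigma_n^2=\Theta\big(n^2v(1+nv)\big).
\end{equation}
Furthermore,
\begin{equation}\label{eq:varasy}
\sigma_n^2\sim
\begin{cases}
\big[8(1+\{c\})^2+2c\big]n^2v, & \text{if } nv\to c, \text{ where } c=0 \text{ or } c>0 \text{ is not an integer};\\
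2n^3v^2, & \text{if } nv\to\infty.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
The first term of \eqref{eq:var} is $O(n^2v)$.
This gives the upper bound in \eqref{eq:order} and the second line of \eqref{eq:varasy}.
If $np\ge\frac12$, then $nv\ge\frac14$, and the second term of \eqref{eq:var} gives the lower bound.
If $np<\frac12$, then $R$ has no edges, so $a_s=4(1+(n-2)p)\ge4$, and the first term gives the lower bound.

Let $nv\to c$ as in the first line of \eqref{eq:varasy}.
Then $p\to0$, $np\to c$, $\theta\to\{c\}<1$, and $\theta>0$ for large $n$.
By Proposition \ref{prop:degrees}, $R$ has $O(n)$ edges and only $O(1)$ of the $k_i$ are nonzero.
Thus all but $O(n)$ of the bounded numbers $a_s$ equal $4(1+\theta-2p)$.
Hence $\sum_sa_s^2\sim8(1+\{c\})^2n^2$, and \eqref{eq:var} gives the claim.
\end{proof}

\section{Asymptotic normality}\label{sec:clt}

We can now state the limit laws, which are Theorems 2 and 3 of \cite{FTH}.

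\begin{theorem}\label{thm:square}
Let $p=p(n)\in(0,1)$ satisfy $n^2p(1-p)\to\infty$, and for each $n$ let $R$ be any Fr\'echet mean of $G_{n,p}$. Then
\begin{equation}\label{eq:clt}
\frac{F_n^2-\mu_n}{\sigma_n}\xrightarrow{D}N(0,1).
\end{equation}
The normalization can be made explicit in three regimes.
\begin{itemize}
\item[(i)] When $np(1-p)\to0$,
\[
\frac{F_n^2-\mu_n}{\sqrt{n^2p(1-p)}}\xrightarrow{D}N(0,8).
\]
\item[(ii)] When $np(1-p)\to c$, where $c>0$ is not an integer,
\[
\frac{F_n^2-\mu_n}{\sqrt n}\xrightarrow{D}N\big(0,\,2c\,[4(1+\{c\})^2+c]\big).
\]
\item[(iii)] When $np(1-p)\to\infty$,
\[
\frac{F_n^2-\mu_n}{\sqrt{n^3p^2(1-p)^2}}\xrightarrow{D}N(0,2).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:distance}
With the hypotheses of Theorem \ref{thm:square},
\begin{equation}\label{eq:clt2}
\frac{2\sqrt{\mu_n}}{\sigma_n}\big(F_n-\sqrt{\mu_n}\big)\xrightarrow{D}N(0,1).
\end{equation}
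In the three regimes of that theorem this becomes, respectively,
\begin{itemize}
\item[(i)] $F_n-\sqrt{\mu_n}\xrightarrow{D}N(0,1)$;
\item[(ii)] $\displaystyle F_n-\sqrt{\mu_n}\xrightarrow{D}
N\bigg(0,\frac{c\,[4(1+\{c\})^2+c]}{2\,[\{c\}^2+\lfloor c\rfloor+2c]}\bigg)$;
\item[(iii)] $\displaystyle\frac{F_n-\sqrt{\mu_n}}{\sqrt{np(1-p)}}\xrightarrow{D}N\Big(0,\frac16\Big)$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:square}}

We use the martingale central limit theorem \cite{Brown} in the following form.
It is \cite[Theorem 35.12]{Billingsley}, with the Lindeberg condition replaced by the stronger Lyapunov condition.

\begin{lemma}\label{lem:mclt}
For each $n$, let $X_{n1},\dots,X_{nN_n}$ be martingale differences with finite fourth moments,
relative to a filtration $\mathcal F_{n0}\subseteq\dots\subseteq\mathcal F_{nN_n}$. If
\[
\sum_s\E[X_{ns}^4]\to0\qquad\text{and}\qquad\sum_s\E[X_{ns}^2\given\mathcal F_{n,s-1}]\xrightarrow{P}1,
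\]
then $\sum_sX_{ns}\xrightarrow{D}N(0,1)$.
\end{lemma}

Our filtration is $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$, with $\mathcal F_0$ trivial.
It also gives a quick proof of the case of the variance drop lemma \cite{MB} that we need.

\begin{lemma}\label{lem:drop}
If $g_s$ is a function of $(\xi_t)_{t\in\Gamma_s}$ for each $s\in[N]$, then
$\Var\big(\sum_sg_s\big)\le2n\sum_s\Var(g_s)$.
\end{lemma}

\begin{proof}
For a function $g$ of $\xi_1,\dots,\xi_N$, put $\Delta_tg=\E[g\given\mathcal F_t]-\E[g\given\mathcal F_{t-1}]$.
These differences are orthogonal, so $\Var(g)=\sum_t\E[(\Delta_tg)^2]$.
By independence, $\Delta_tg_s=0$ unless $t\in\Gamma_s$, that is, unless $s\in\Gamma_t$.
Since $|\Gamma_t|\le2n$, the Cauchy--Schwarz inequality gives
\[
\Var\Big(\sum_sg_s\Big)=\sum_t\E\Big[\Big(\sum_{s\in\Gamma_t}\Delta_tg_s\Big)^2\Big]
\le2n\sum_t\sum_s\E\big[(\Delta_tg_s)^2\big]=2n\sum_s\Var(g_s).\qedhere
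\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
The variable $H_s$ is $\mathcal F_{s-1}$-measurable, and $\xi_s$ is centered and independent of $\mathcal F_{s-1}$.
So the $X_s=\xi_sH_s/\sigma_n$ are martingale differences, and by \eqref{eq:rep} their sum is $(F_n^2-\mu_n)/\sigma_n$.
This sum has variance $1$, and therefore
\[
V_n:=\sum_s\E[X_s^2\given\mathcal F_{s-1}]=\frac{v}{\sigma_n^2}\sum_sH_s^2
\qquad\text{satisfies}\qquad\E[V_n]=1 .
\]

A sum of $\ell\le2n$ distinct variables $\xi_t$ has fourth moment $\ell\,\E[\xi_1^4]+3\ell(\ell-1)v^2\le2nv+12n^2v^2$.
As $|a_s|\le12$, it follows that $\E[H_s^4]=O((1+nv)^2)$ uniformly in $s$. By \eqref{eq:order},
\[
Q_n:=\frac1{\sigma_n^4}\sum_s\E[H_s^4]=O\bigg(\frac{n^2(1+nv)^2}{n^4v^2(1+nv)^2}\bigg)=O\Big(\frac1{n^2v^2}\Big).
\]
Now $\E[\xi_s^4]\le v$, and Lemma \ref{lem:drop} applies to $g_s=H_s^2$. Hence
\[
\sum_s\E[X_s^4]\le vQ_n=O\Big(\frac1{n^2v}\Big),\qquad
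\Var(V_n)\le2nv^2Q_n=O\Big(\frac1n\Big).
\]
Both bounds tend to $0$. Thus $V_n\xrightarrow{P}1$ by Chebyshev's inequality, and Lemma \ref{lem:mclt} gives \eqref{eq:clt}.
Assertions (i)--(iii) follow by inserting \eqref{eq:varasy}, with $n^2v\sim cn$ in (ii).
\end{proof}

\begin{remark}
The limit \eqref{eq:clt} also holds when $np(1-p)$ has no limit or tends to a positive integer $c$.
In the latter case even the leading term of $\sigma_n^2$ can depend on $R$.
Take $p=c/n$ with $n$ large and even.
By \eqref{eq:f}, the $c$-regular and the $(c-1)$-regular graphs are all Fr\'echet means.
By \eqref{eq:a} and \eqref{eq:var}, $\sigma_n^2/n$ tends to $2c(4+c)$ for the former and to $2c(16+c)$ for the latter.
These two constants appear in \cite[Remark 2]{FTH} as the limits when $np$ approaches $c$ from above and from below.
\end{remark}

\subsection{Proof of Theorem \ref{thm:distance}}

As in \cite{FTH}, we pass from $F_n^2$ to $F_n$ by the delta method, which here amounts to one identity.

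\begin{proof}[Proof of Theorem \ref{thm:distance}]
From $\mu_n\ge4Nv$ and \eqref{eq:order} we get $\sigma_n^2/\mu_n^2=O(1/(n^2v)+1/n)\to0$.
Hence $F_n/\sqrt{\mu_n}\xrightarrow{P}1$. Since
\[
\frac{2\sqrt{\mu_n}}{\sigma_n}\big(F_n-\sqrt{\mu_n}\big)=\frac{F_n^2-\mu_n}{\sigma_n}\cdot\frac{2}{1+F_n/\sqrt{\mu_n}},
\]
\eqref{eq:clt2} follows from \eqref{eq:clt} and Slutsky's theorem.
By Proposition \ref{prop:degrees}(iii) and $\theta\le np\le2nv$,
\[
\frac{\mu_n}{n^2v}=3-\frac{\theta(1-\theta)}{nv}+O\Big(\frac1n\Big).
\]
In regime (i) we have $\theta=np$ for large $n$, so this ratio tends to $2$.
In regime (ii) it tends to $3-\{c\}(1-\{c\})/c=(\{c\}^2+\lfloor c\rfloor+2c)/c$, and in regime (iii) it tends to $3$.
By \eqref{eq:varasy}, the quantity $\sigma_n^2/(4\mu_n)$ is therefore asymptotic to
\[
1,\qquad\frac{c\,[4(1+\{c\})^2+c]}{2\,[\{c\}^2+\lfloor c\rfloor+2c]},\qquad\frac{nv}6
\]
in the three regimes. Inserting these in \eqref{eq:clt2} gives (i)--(iii).
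\end{proof}

\end{document}
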